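# Meta-Learning Linear Bandits with Few Optimal Actions: Minimax Regret and Provable Limits of Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-learning is expected to help when many tasks are solved by the same few actions. In multi-armed bandits, this similarity removes the polynomial dependence on the number of arms after polynomially many tasks. In this paper, we determine what it achieves in linear bandits. Consider $N$ tasks of $m$ rounds in dimension $d$, whose optimal actions lie in an unknown pool of size $2\le n\le N$. We show that the minimax task-averaged regret is $\min\{m,\sqrt{dm}+d\sqrt{nm/N}\}$ up to subpolynomial factors, and up to logarithmic factors when $n$, $d$ and $N$ are polynomially related. The term $\sqrt{dm}$ persists even with two optimal actions, although a learner who knows them pays only $O(\sqrt m)$. Moreover, with $n=d^{\varepsilon}$ optimal actions, $\exp(d^{\Omega(1)})$ tasks are needed before the regret falls below $d^{1/4-\varepsilon}\sqrt m$. The results also give the minimax rate, up to subpolynomial factors, of adversarial linear bandits with long-term memory.

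## 1 Introduction

Bandit meta-learning uses the experience from earlier tasks to reduce the cost of exploration in later ones. Its benefit depends on what the tasks have in common. Existing analyses mostly use one of two notions of similarity. The first is **similarity of models**, where the reward parameters share a prior or a low-dimensional subspace [10, 11, 19]. The second is **similarity of optimal actions**, where the rewards are arbitrary but the same few actions solve all tasks [2, 12, 18]. The second notion is attractive because it requires nothing of the other actions beyond their being suboptimal.

Similarity of optimal actions is known to be effective for multi-armed bandits. Suppose that each task has $K$ arms and $m$ rounds, and that only $n$ arms are ever optimal. Learning the tasks separately costs $\sqrt{Km}$ per task. After polynomially many tasks, the cost falls to $\tilde O(n^{3/2}\sqrt m)$ [2], or to $\tilde O(\sqrt{nm})$ under a gap condition [2, 12].

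The corresponding problem for linear bandits has been open. Paper [12] gives guarantees for bandit linear optimization in terms of the optima *estimated* by its algorithm, and leaves open what can be achieved in terms of the true optima. The multi-armed results need a number of tasks polynomial in the number of actions, which can be exponential in the dimension $d$. A single task costs up to $d\sqrt m$, while a learner who knows the $n$ optimal actions pays $O(\sqrt{nm})$. We ask how much of this difference meta-learning can recover, and how many tasks it needs.

**Table 1: Leading term of the task-averaged regret after polynomially many tasks**

| | Action set | Task similarity | Regret |
|---|---|---|---|
| [2] | $K$ arms | pool of $n$ arms | $\tilde O(n^{3/2}\sqrt m)$ |
| [12] | $K$ arms | $n$ optimal arms, with a gap | $O(\sqrt{nm\log K})$ |
| [12] | convex set | estimated optima | depends on the estimates |
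| [10] | ellipsoid | parameters of rank $n$ | $\tilde O(n\sqrt m)$ |
| This paper | worst case in $\mathbb R^d$ | $n\ge2$ optimal actions | $d^{1/2\pm o(1)}\sqrt m$, upper and lower bound |

**Main contribution.** We develop a framework that hides a pool of optimal actions from any adaptive learner. Our results are as follows.

(i) We prove that the task-averaged regret is at least $d^{1/2-o(1)}\sqrt m$ for any polynomial number of tasks and any $m\ge d$. This holds even if the tasks are stochastic, their boundaries are known, and only two actions are ever optimal.

(ii) Together with an exponential-weights upper bound, this determines the minimax rate $\min\{m,\sqrt{dm}+d\sqrt{nm/N}\}$ up to subpolynomial factors.

(iii) We prove that a polynomial dependence on $d$ survives $\exp(d^{\Omega(1)})$ tasks. Conversely, $\exp(\tilde O(nd))$ tasks remove it.

(iv) We obtain the minimax rate $\min\{T,\sqrt{dT(S+nd)}\}$, up to subpolynomial factors, for tracking $n$ recurring actions over $S$ segments in adversarial linear bandits.

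Table 1 compares these results with previous work. With polynomially many tasks, similarity of optimal actions removes one of the two factors $\sqrt d$ in the single-task regret, and it cannot remove the other. All our lower bounds are information-theoretic.

## 2 Related works

**Meta-learning in bandits.** Papers [12, 18] learn the initialization of mirror descent across adversarial tasks, and [16] studies adversarial linear contextual tasks. Paper [2] learns a small set of good arms by bandit submodular maximization. Papers [10, 11, 19] assume that the reward parameters span a low-dimensional subspace. On a Euclidean ball, a parameter is proportional to its optimal action, so few optimal actions imply low rank. Our results show that the two notions of similarity lead to different rates on general action sets.

**Long-term memory.** Tracking a small pool of experts was studied in [4], and [20] extended it to multi-armed bandits with sparse losses. Paper [17] obtains optimal switching regret for linear bandits on $\ell_p$ balls, without using the recurrence of actions. Our upper bounds are routine combinations of known tools: Exp3 [1], the counting of recurring sequences [4], and exponential weights for linear bandits [5, 7]. The new part of this paper is the lower bounds.

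**Lower bounds by moment matching.** Priors with matching moments are classical in functional estimation [6, 15]. Planting such a law along a hidden direction of a Gaussian is the construction of [8] for statistical query lower bounds. Moment matching also gives lower bounds for reward-mixing MDPs [13], and nearly orthogonal features are a standard source of hardness in reinforcement learning [9]. We use these ideas in a setting where the learner is adaptive and can measure any chosen action accurately within one task.

## 3 Problem statement

**Linear bandit tasks.** The learner knows a finite action set $\mathcal X\subset\mathbb R^d$ of arbitrary size. A parameter $\theta$ is *admissible* if $|\langle\theta,x\rangle|\le1$ for all $x\in\mathcal X$. Admissible parameters $\theta_1,\dots,\theta_N$ are fixed in advance, and the tasks are played in order. In round $i\le m$ of task $\tau$, the learner selects $x_{\tau,i}\in\mathcal X$ and observes
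$$y_{\tau,i}=\langle\theta_\tau,x_{\tau,i}\rangle+\zeta_{\tau,i},$$
where the $\zeta_{\tau,i}$ are independent standard Gaussians. The learner may randomize and may use all earlier observations. The *transcript* is the sequence of its actions and observations.

**Optimality metric.** The task-averaged regret against pools of size $n$ is
$$\mathrm{Reg}\triangleq\max_{U\subseteq\mathcal X,\ |U|\le n}\ \frac mN\sum_{\tau}\max_{x\in U}\langle\theta_\tau,x\rangle-\frac1N\,\mathbb E\sum_{\tau,i}\langle\theta_\tau,x_{\tau,i}\rangle .$$
A task sequence is *realizable* if some pool of at most $n$ actions contains an optimal action of every task. In that case, $\mathrm{Reg}$ compares the learner with the true optimum of each task.

Define $\mathcal R(d,n,N,m)\triangleq\sup_{\mathcal X}\inf_{\text{learner}}\sup_{\theta_1,\dots,\theta_N}\mathrm{Reg}$. Define $\mathcal R^*$ in the same way, with the last supremum restricted to realizable sequences. Then $\mathcal R^*\le\mathcal R$.

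**Switching regret.** In the adversarial model, an oblivious adversary fixes an admissible parameter for each of $T$ rounds, and the reward of the selected action is observed without noise. The comparator is any action sequence with at most $S$ constant segments and at most $n$ distinct actions. We denote the minimax total expected regret, again over the worst action set, by $\mathcal R^{\rm sw}(d,n,S,T)$.

**Notations.** Throughout, $d,n,N\ge2$ and $L\triangleq\ln(Nd)$. The letters $c,C$ denote positive universal constants, and $c_k,C_k$ may depend on $k$. We write $\gamma$ for the standard Gaussian law on $\mathbb R^k$ and $\mathrm{TV}$ for the total variation distance.

## 4 Hidden-Pool Task Framework

In this section, we construct the hard tasks. Under a null distribution, every nonzero action has the same reward law. Under a planted distribution, a few hidden actions are optimal unusually often. Linearity forces this change to leak into the rewards of the other actions. We make the leak small by near-orthogonality, and we cancel its low-order effects by matching moments.

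**Action set.** Fix integers $k,r\le d$ and $h\ge1$. Put
$$\mu\triangleq\sqrt{20L/r},\qquad z\triangleq6\sqrt{kL},$$
and suppose that $h\mu\le1/8$. A *frame* is a set of $h$ orthonormal vectors in $\mathbb R^r$. Let $\mathcal V$ be a disjoint union of $(Nd)^4=e^{4L}$ frames such that $|\langle v,v'\rangle|\le\mu$ for all distinct $v,v'\in\mathcal V$. Such a set exists by Lemma 4 in Appendix A, and $|\mathcal V|\le e^{5L}$. There is one action for each $v\in\mathcal V$, which we also call $v$. There is also the zero action, whose mean reward is always $0$.

**Task family.** A task is described by a matrix $G\in\mathbb R^{k\times r}$. The action $v$ has mean reward $F(Gv)$, where $F$ is one of two polynomials.

- *Linear link.* Here $k=1$ and $F(u)=\delta(u-2z)$. The action is $(v,1)\in\mathbb R^{r+1}$, and $\theta=\delta(G,-2z)$.
- *Quadratic link.* Here $F(u)=\delta(w^2-\|u\|^2)$ with $0<w\le1$. The action is $vv^\top\in\mathbb R^{r^2}$, and $\theta=\delta(w^2I-G^\top G)$.

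In both cases, the reward is exactly linear in the action. If $\max_{v\in\mathcal V}\|Gv\|>4z$, we replace $\theta$ by $0$ and call the task *truncated*.

**Task distributions.** The following lemma adds an atom to a Gaussian without changing its low moments. Its proof is in Appendix A.

**Lemma 1** (Planting an atom). *Let $u_0\in\mathbb R^k$, let $t\ge1$ be an integer, and put*
$$f\triangleq\prod_{l=1}^k\Big[3(t+1)^2\max\{1,2|u_{0,l}|\}^t\Big]^{-1}.$$
*There is a probability measure $\nu$ on $\mathbb R^k$ with $\nu(\{u_0\})=f$ such that $\nu-\gamma$ is supported on $[-1,1]^k\cup\{u_0\}$ and integrates every polynomial of degree at most $t$ to zero.*

Under the *null law* $\mathbb P_0$, the tasks are independent and $G$ has independent standard Gaussian entries. For a frame $V$ of $\mathcal V$, the *planted law* $\mathbb P_V$ also has independent tasks. In each task, the vectors $Gv$ for $v\in V$ are independent with law $\nu$. The restriction of $G$ to the orthogonal complement of $V$ is standard Gaussian and independent of them.

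## 5 Theoretical Results

Section 5.1 gives two lemmas on what a learner can detect. Section 5.2 derives the minimax rate from the linear link. Section 5.3 uses the quadratic link to bound the number of tasks needed for dimension-free regret.

### 5.1 Indistinguishability of the hidden pool

We use the following conditions on the construction. They are verified in the proofs of the theorems.

**Assumption 1** (Weak leakage). *We have $\|u_0\|\le3z$. On the ball of radius $4z$, the link $F$ is bounded by $1$ in absolute value and is $\Lambda$-Lipschitz. Moreover, $t=q\deg F$ for an integer $q\ge1$, and there is a number $s$ with*
$$18z^2\Lambda^2m\mu^2\le s\le\tfrac14,\qquad s^{q/2}\le e^{-4L}.$$

The bound on $F$ makes every task admissible. We call $v\in\mathcal V$ *heavy* in a task if it is selected at least $b\triangleq\lceil m\mu^2\rceil$ times in that task. A task has at most $\mu^{-2}$ heavy actions.

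**Lemma 2** (The pool stays hidden). *Suppose that Assumption 1 holds. For every learner, there is a frame $V$ such that:*

*(a) the laws of the transcript under $\mathbb P_V$ and $\mathbb P_0$ are within $4e^{-3L}$ in total variation;*

*(b) under $\mathbb P_V$, the probability that some $v\in V$ is heavy in some task is at most $4e^{-3L}$.*

**Lemma 3** (Search within a task). *Suppose that Assumption 1 holds with $s\le1/L$, and let $0<w\le1$. Under $\mathbb P_0$, for every learner and every task, the expected fraction of rounds in which the learner selects some $v\in\mathcal V$ with $\|Gv\|\le w$ is at most $e^{12}w^kr+e^{-11L}$.*

Both lemmas are proved in Appendix B.

### 5.2 Minimax regret

**Theorem 1** (Lower bound from the **linear link**). *For all $m\ge1$ and every integer $t\ge1$,*
$$\mathcal R^*(d,n,N,m)\ \ge\ c\,\min\{m,\sqrt{dm}\}\cdot\frac{e^{-4L/t}}{\sqrt L}\cdot\min\Big\{1,\ \frac{\min\{n,\sqrt d\}}{(CL)^t}\Big\}.$$

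The proof is in Appendix C.1. The integer $t$ is the number of matched moments. Matching more moments hides a larger reward gap, but makes the hidden actions optimal less often.

**Proposition 1** (Upper bound). *For $n\le S\le T$ and $n\le N$,*
$$\mathcal R^{\rm sw}(d,n,S,T)\le C\sqrt{dT(S+nd)\ln(2T)},\qquad \mathcal R(d,n,N,m)\le C\big(\sqrt{dm}+d\sqrt{nm/N}\big)\ln(2Nm).$$

**Corollary 1** (Minimax rate). *Let $n\le N$, and put $\Phi\triangleq\min\{m,\sqrt{dm}+d\sqrt{nm/N}\}$ and $\Xi\triangleq\exp(C\sqrt{L\ln L})$. Then*
$$\Phi/\Xi\ \le\ \mathcal R^*(d,n,N,m)\ \le\ \mathcal R(d,n,N,m)\ \le\ C\,\Phi\ln(2Nm).$$
*If $\min\{n,d\}\ge(Nd)^a$ for some $a>0$, one may take $\Xi=(CL)^{C/a}$.*

*Moreover, for $d\ge3$ and $n\le S\le T$, the switching regret $\mathcal R^{\rm sw}(d,n,S,T)$ equals $\min\{T,\sqrt{dT(S+nd)}\}$ up to a factor $C\,\Xi\sqrt{\ln(2T)}$, where $\Xi$ is evaluated at $N=S$.*

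The proofs are in Appendix D. The term $d\sqrt{nm/N}$ is the cost of learning $n$ actions once, and it is shared among the tasks. The term $\sqrt{dm}$ is paid in every task. The action sets in Theorem 1 have only polynomially many elements in $N$ and $d$, so learning each task separately already costs $\tilde O(\sqrt{dm})$ on them [5]. On these sets, no meta-learner improves on separate learning by more than a subpolynomial factor.

### 5.3 Number of tasks for dimension-free regret

The factor $\Xi$ reaches $\sqrt d$ when $N$ is quasi-polynomial in $d$. The reason is that the linear link puts its atom in the Gaussian tail, where the mass $f$ decays exponentially in $t$. The quadratic link is maximized at the origin, where $f$ decays only polynomially in $t$. This lets us hide the pool for much longer.

**Theorem 2** (Lower bound from the **quadratic link**). *Let $k\ge5$ be an integer and $m\ge\sqrt d$. For every $n\ge2$,*
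$$\mathcal R(d,n,N,m)\ \ge\ c_k\,\frac{d^{1/4-1/k}\sqrt m}{L^{2k+6}}.$$
*If $n\ge C_kL^{2k+1}$, the same bound holds for $\mathcal R^*(d,n,N,m)$.*

**Corollary 2.** *For every $\varepsilon\in(0,1/4)$, there is $\alpha>0$ such that the following holds for all large $d$. If $m\ge\sqrt d$ and $N\le\exp(d^\alpha)$, then both $\mathcal R(d,2,N,m)$ and $\mathcal R^*(d,\lceil d^\varepsilon\rceil,N,m)$ are at least $d^{1/4-\varepsilon}\sqrt m$.*

**Proposition 2** (Exponentially many tasks suffice). *If $N\ge(3m)^{3nd}$, then $\mathcal R(d,n,N,m)\le C\sqrt{nm}$.*

The proofs are in Appendices C.2 and D. Corollary 2 rules out regret $\mathrm{poly}(n)\,d^{o(1)}\sqrt m$ after $\exp(d^{o(1)})$ tasks, even on realizable sequences. For pools of size two and $\sqrt d\le m\le\mathrm{poly}(d)$, the number of tasks needed for $\mathcal R$ to reach $O(\sqrt m)$ is $\exp(d^{\Theta(1)})$.

## 6 Conclusion

This paper determines, up to subpolynomial factors, the minimax regret of linear bandit meta-learning with few optimal actions, and of linear bandits with long-term memory. Polynomially many tasks reduce the regret per task from $d\sqrt m$ to about $\sqrt{dm}$. In contrast with multi-armed bandits, removing the polynomial dependence on the dimension requires $\exp(d^{\Omega(1)})$ tasks.

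---

# Appendix: Analysis and Proof

## A Auxiliary Results

**Proof of Lemma 1.** Let $P_j$ be the Legendre polynomials, which satisfy $|P_j(x)|\le\max\{1,2|x|\}^j$ on $\mathbb R$ and $|P_j|\le1$ on $[-1,1]$. Define
$$\kappa(u)\triangleq\mathbf 1\{u\in[-1,1]^k\}\prod_{l=1}^k\sum_{j=0}^t\frac{2j+1}{2}P_j(u_l)P_j(u_{0,l}).$$
By orthogonality, $\int P(u)\kappa(u)\,du=P(u_0)$ for every polynomial $P$ of degree at most $t$. Let $D_{u_0}$ be the unit mass at $u_0$, and put $\nu\triangleq\gamma+f\,(D_{u_0}-\kappa\,du)$. This measure has total mass one and has the required moments, atom and support.

Since $\sum_{j\le t}(2j+1)/2=(t+1)^2/2$, we have $f|\kappa|\le6^{-k}$. The density of $\gamma$ on the cube is at least $(2\pi e)^{-k/2}>6^{-k}$. Hence $\nu$ is nonnegative. ∎

**Lemma 4.** *The set $\mathcal V$ of Section 4 exists.*

**Proof.** Since $h\mu\le1/8$, we have $h\le r\le e^L$. Draw $e^{4L}$ independent uniformly random frames. For two vectors in different frames, the spherical cap bound [3, Lemma 2.2] gives
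$$\Pr(|\langle v,v'\rangle|>\mu)\le2e^{-r\mu^2/2}=2e^{-10L}.$$
There are fewer than $e^{10L}/2$ pairs, so a union bound completes the proof. ∎

For $v\in\mathcal V$, write $G=G^\perp+uv^\top$, where $u=Gv$ and $G^\perp=G(I-vv^\top)$. We call $G^\perp$ *regular for $v$* if the task $G^\perp+u'v^\top$ is not truncated for any $u'$ with $\|u'\|\le3z$.

For a subset $V'$ of a frame, the *hybrid law* of $G$ is defined like the planted law, but with $Gv\sim\nu$ only for $v\in V'$. The choice $V'=\emptyset$ gives the null law.

**Lemma 5.** *Suppose that $\|u_0\|\le3z$. Under any hybrid law, with probability at least $1-e^{-11L}$, the matrix $G$ is* typical, *meaning that every $x\in\mathcal V$ satisfies*
$$\|Gx\|\le3z/2,\qquad\text{or}\qquad x\in V'\text{ and }Gx=u_0 .$$
*If $G$ is typical, then $G(I-vv^\top)$ is regular for every $v\in\mathcal V$.*

**Proof.** Let $G'$ be a standard Gaussian matrix. A union bound over coordinates gives
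$$\Pr\Big(\max_{x\in\mathcal V}\|G'x\|>z\Big)\le2k\,e^{5L}e^{-18L}\le e^{-11L}.$$
Obtain $G$ from $G'$ by replacing $G'v$, for each $v\in V'$, through independent maximal couplings of $\gamma$ and $\nu$. If $Gv\ne G'v$, then $G'v$ lies in the cube $[-1,1]^k$, and $Gv$ lies in the cube or equals $u_0$. Thus $\|Gv-G'v\|\le4z$.

Suppose that $\max_x\|G'x\|\le z$. For $x\in V'$, either $\|Gx\|\le z$ or $Gx=u_0$. For $x\notin V'$, we have $\|Gx\|\le z+4zh\mu\le3z/2$. So $G$ is typical.

Finally, a typical $G$ has $\|Gx\|\le3z$ for all $x\in\mathcal V$. Replacing $Gv$ by $u'$ with $\|u'\|\le3z$ changes $Gx$ by at most $6z\mu\le z$ for $x\ne v$. This proves regularity. ∎

The next lemma is the classical hypercube argument [7, 14].

**Lemma 6.** *We always have $\mathcal R^*\ge\sqrt m/4$. If $n\le N$, then also $\mathcal R^*\ge\frac1{16}\min\{m,d\sqrt{nm/N}\}$.*

**Proof.** Consider a block of $T'$ rounds and an integer $1\le d'\le\min\{d,\sqrt{T'}\}$. Let $\mathcal X=\{\pm1\}^{d'}$, and draw $\theta$ uniformly from $\{\pm\beta\}^{d'}$ with $\beta=1/(2\sqrt{T'})$.

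Flipping one coordinate of $\theta$ changes the law of the block by at most $2T'\beta^2=1/2$ in KL divergence, and hence by at most $1/2$ in total variation. So in each round, each coordinate of the action has the wrong sign with probability at least $1/4$. Each wrong sign costs $2\beta$, and the block has expected regret at least $d'\sqrt{T'}/4$.

For the first claim, use $d'=1$ and an independent block for each task. There are only two actions, so the sequence is realizable. For the second claim, use $n$ independent blocks with $T'=m\lfloor N/n\rfloor\ge mN/(2n)$ and $d'=\min\{d,\lfloor\sqrt{T'}\rfloor\}$. Set $\theta=0$ in the remaining tasks. ∎

## B Proofs of indistinguishability

### B.1 Likelihood of one task

Consider one task, with the learner's earlier transcript and random seed fixed. Fix $v\in\mathcal V$ and $G^\perp$. Consider a stopping rule that depends only on the transcript and stops, at the latest, when $v$ is selected for the $b$-th time, before that reward is observed. Let $Q_u$ be the law of the stopped transcript when $G=G^\perp+uv^\top$. We write $E_u$ for expectation under $Q_u$.

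**Lemma 7.** *Suppose that Assumption 1 holds and that $G^\perp$ is regular for $v$.*

*(a) $\mathrm{TV}\big(\int Q_u\,d\nu(u),\int Q_u\,d\gamma(u)\big)\le2s^{q/2}$.*

*(b) Let $Y\in[0,1]$ be a function of the stopped transcript. For $\|u\|,\|u'\|\le3z$ and $\beta>1$, we have $E_uY\le e^{2\beta s}(E_{u'}Y)^{1-1/\beta}$.*

**Proof.** For $\|u\|\le3z$, the task is not truncated. Relative to $u=0$, the mean reward of $x\in\mathcal V$ changes by
$$a_u(x)\triangleq F\big(G^\perp x+\langle v,x\rangle u\big)-F(G^\perp x),\qquad|a_u(x)|\le3z\Lambda|\langle v,x\rangle|.$$
For the zero action, put $a_u=0$. In the sums below, $i$ ranges over the observed rounds. Let $\zeta_i$ be $y_i$ minus the mean reward of $x_i$ at $u=0$, and define
$$W_u\triangleq\sum_ia_u(x_i)\zeta_i,\qquad I_u\triangleq\sum_ia_u(x_i)^2 .$$
Then $dQ_u/dQ_0=\exp(W_u-I_u/2)$. The action $v$ is observed at most $b-1\le m\mu^2$ times, and every other $x\in\mathcal V$ has $|\langle v,x\rangle|\le\mu$. Hence, on every stopped transcript,
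$$I_u\le18z^2\Lambda^2m\mu^2\le s. \tag{1}$$

*(a)* For $\omega\in\mathbb C$, expand
$$Z_u(\omega)\triangleq\exp(\omega W_u-\omega^2I_u/2)=\sum_{j\ge0}M_j(u)\,\omega^j .$$
The coefficient $M_j(u)$ is a linear combination of the products $W_u^{j-2l}I_u^l$. For a fixed transcript, it is therefore a polynomial in $u$ of degree at most $j\deg F$.

Under $Q_0$, each $\zeta_i$ is standard Gaussian given the past and $x_i$. So $E_0Z_u(\omega)=1$ for real $\omega$. For complex $\omega$, we have $|Z_u(\omega)|=Z_u(\operatorname{Re}\omega)\exp((\operatorname{Im}\omega)^2I_u/2)$. By (1),
$$E_0|Z_u(\omega)|\le e^{|\omega|^2s/2}.$$
Cauchy's formula on the circle $|\omega|=s^{-1/2}$ now gives $E_0|M_j(u)|\le\sqrt e\,s^{j/2}$.

The signed measure $\nu-\gamma$ is supported in $\{\|u\|\le3z\}$ and has total variation norm at most $2$. It integrates $M_j$ to zero for $j\le q$. Therefore the distance in (a) equals
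$$\frac12E_0\Big|\int\sum_{j>q}M_j(u)\,d(\nu-\gamma)(u)\Big|\le\sqrt e\sum_{j>q}s^{j/2}\le2s^{q/2},$$
where the last step uses $s\le1/4$.

*(b)* By (1), $\sum_i(a_u(x_i)-a_{u'}(x_i))^2\le4s$. The same exponential martingale, now under $Q_{u'}$, gives
$$E_{u'}\big[(dQ_u/dQ_{u'})^\beta\big]\le e^{2\beta(\beta-1)s}.$$
Apply Hölder's inequality and use $Y^{\beta/(\beta-1)}\le Y$. ∎

### B.2 Proof of Lemma 2

Let $H_V$ be the event that some $v\in V$ is heavy in some task. On any transcript, $H_V$ holds for at most $N\mu^{-2}\le e^L$ of the $e^{4L}$ frames. So we can choose $V$ with $\mathbb P_0(H_V)\le e^{-3L}$.

Stop the whole interaction as soon as an action of $V$ becomes heavy, before its reward is observed. Fix a task, the earlier transcript and the learner's seed. Pass from the null law of $G$ to the planted law through $h$ hybrid steps, each of which changes the law of one vector $Gv$ from $\gamma$ to $\nu$.

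In such a step, $G^\perp$ is independent of $Gv$ and has the same law on both sides. By Lemma 5, it is regular except with probability $e^{-11L}$. By Lemma 7(a), the step changes the law of the stopped transcript of this task by at most $2e^{-4L}+e^{-11L}\le3e^{-4L}$.

Each task is independent of the past, so we can couple the tasks one after another. The two stopped interactions then differ with probability at most $3Nh\,e^{-4L}\le3e^{-3L}$. If they agree and $H_V$ fails in the null interaction, then neither is stopped and the full transcripts agree. This happens with probability at least $1-4e^{-3L}$, which proves (a) and (b). ∎

### B.3 Proof of Lemma 3

Fix the earlier transcript and the seed. Let $n_v$ be the number of selections of $v$ in the task, and put $Y_v\triangleq\min\{1,n_v/b\}$. Then
$$n_v/m\le Y_v,\qquad\sum_vY_v\le\mu^{-2}.$$
Moreover, $Y_v$ is a function of the transcript stopped when $v$ becomes heavy.

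Fix $v$ and condition on a regular $G^\perp$. Apply Lemma 7(b) with $\beta=5L$, and use $y^{1-1/\beta}\le e\,(y+e^{-\beta})$ for $y\in[0,1]$. For $\|u\|,\|u'\|\le1$, this gives
$$E_uY_v\le e^{11}\big(E_{u'}Y_v+e^{-5L}\big).$$
Integrate $u$ against $\gamma$ over the ball of radius $w$. Average $u'$ over $\gamma$ conditioned on the unit ball. The ratio of the Gaussian masses of these two balls is at most $\sqrt e\,w^k$. Hence
$$\mathbb E\big[Y_v\mathbf 1\{\|Gv\|\le w\}\,\big|\,G^\perp\big]\le e^{12}w^k\big(\mathbb E[Y_v\mid G^\perp]+e^{-5L}\big).$$

By Lemma 5, the fraction of rounds in the statement is at most
$$\mathbf 1\{G\text{ is not typical}\}+\sum_vY_v\,\mathbf 1\{\|Gv\|\le w\}\,\mathbf 1\{G(I-vv^\top)\text{ is regular for }v\}.$$
Its expectation is at most $e^{-11L}+e^{12}w^k(\mu^{-2}+1)$. Since $\mu^{-2}+1\le r$, the lemma follows. ∎

## C Proofs of Theorems 1 and 2

### C.1 Proof of Theorem 1

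Use the linear link with $r=d-1$. If $\mu>1/8$, then $d\le1281L$, and the claim follows from Lemma 6 for small $c$. Otherwise, choose
$$h=\min\Big\{n-1,\Big\lfloor\frac1{8\mu}\Big\rfloor\Big\},\quad u_0=3z,\quad q=t,\quad s=\frac{e^{-8L/t}}4,\quad\delta z=\min\Big\{\frac16,\sqrt{\frac{s}{18m\mu^2}}\Big\}.$$
Assumption 1 holds with $\Lambda=\delta$. Moreover,
$$m\delta z\ge c\min\{m,\sqrt{dm}\}\,e^{-4L/t}/\sqrt L. \tag{2}$$

Fix a learner, and take the frame $V$ of Lemma 2. Call a task *special* if $Gv=u_0$ for some $v\in V$. Under $\mathbb P_V$, this has probability $p=1-(1-f)^h$. We have $f^{-1}=3(t+1)^2(36\sqrt L)^t$ and $h\ge c\min\{n,\sqrt{d/L}\}$. Therefore
$$p\ge\frac12\min\{1,hf\}\ge\frac12\min\Big\{1,\frac{\min\{n,\sqrt d\}}{(CL)^t}\Big\}. \tag{3}$$
If $p<10e^{-3L}$, then (3) shows that the claimed bound is below $\sqrt m/4$ for small $c$, and Lemma 6 applies. So assume that $p\ge10e^{-3L}$.

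Let $A$ be the event that all $N$ tasks are typical. On $A$, no task is truncated, and every action of $\mathcal V\setminus V$ has mean reward at most $-\delta z/2$ in every task. So the sequence is realizable with the pool $V\cup\{0\}$, and every round has nonnegative regret.

On $A$, the optimal mean reward of a special task is $\delta z$. If $H_V$ also fails, the learner selects actions of $V$ in at most $hm\mu^2\le m/8$ rounds of that task. Its regret in the task is then at least $\frac78m\delta z$.

By Lemmas 2 and 5, $\mathbb P_V(A^c\cup H_V)\le5e^{-3L}$. The worst-case regret of the learner on realizable sequences is therefore at least
$$\mathbb E_V[\mathrm{Reg}\cdot\mathbf 1_A]\ge\tfrac78m\delta z\,(p-5e^{-3L})\ge\tfrac7{16}m\delta z\,p .$$
Combining this with (2) and (3) proves the theorem. ∎

### C.2 Proof of Theorem 2

**Parameters.** We may assume that
$$d^{1/4-1/k}\ge A_kL^{2k+6} \tag{4}$$
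for a large constant $A_k$, since otherwise Lemma 6 gives the claim for small $c_k$. In particular, $d$ and $L$ are large. Use the quadratic link with
$$r=\lfloor\sqrt d\rfloor,\quad u_0=0,\quad q=\lceil8L\rceil,\quad t=2q,\quad s=1/L .$$
Then $f=(3(t+1)^2)^{-k}=\Theta_k(L^{-2k})$. Choose $w$ and $\delta$ by
$$w^k=\frac{f}{4e^{12}r},\qquad\delta z^2=\frac1{\sqrt{1152\,m\mu^2L}}=\frac1L\sqrt{\frac{r}{23040\,m}} .$$
Take $h=1$ for the bound on $\mathcal R$. Take $h=\lceil4L/f\rceil=O_k(L^{2k+1})$ for the bound on $\mathcal R^*$. In both cases $h+1\le n$, and (4) gives $h\mu\le1/8$.

On the ball of radius $4z$, we have $|F|\le16\delta z^2\le1$ because $m\ge r$, and we can take $\Lambda=8\delta z$. Thus $18z^2\Lambda^2m\mu^2=s$, and Assumption 1 holds. Define
$$\Gamma\triangleq m\delta w^2f=\Theta_k\big(d^{1/4-1/k}\sqrt m\,L^{-2k-6}\big).$$
By (4), we have $\sqrt m\le\Gamma$, and hence $m\delta z^2\le\sqrt{rm}\le d^{1/4}\Gamma$.

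**Reward of the pool.** Fix a learner, and take the frame $V$ of Lemma 2. The pool $V\cup\{0\}$ earns at least $0$ in every task. It earns $m\delta w^2$ if the task is typical and $Gv=0$ for some $v\in V$. So its expected reward per task under $\mathbb P_V$ is at least
$$m\delta w^2(f-e^{-11L}). \tag{5}$$

**Reward of the learner.** Let $Y\triangleq\frac1N\sum_{\tau,i}y_{\tau,i}$. This is a function of the transcript, and its expectation is the learner's expected reward per task. Every mean reward is at most $\delta w^2$, and it is positive only for an action $v$ with $\|Gv\|\le w$. By Lemma 3,
$$\mathbb E_0Y\le m\delta w^2(f/4+e^{-11L}). \tag{6}$$

Under both laws, $(\mathbb EY^2)^{1/2}\le\sqrt m+16m\delta z^2\le17d^{1/4}\Gamma$. Couple the transcripts by Lemma 2(a), and apply the Cauchy–Schwarz inequality. This gives
$$\mathbb E_VY-\mathbb E_0Y\le2e^{-3L/2}\cdot34d^{1/4}\Gamma\le68\,d^{-5/4}\Gamma. \tag{7}$$
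For large $A_k$, inequalities (5), (6) and (7) give $\mathbb E_V[\mathrm{Reg}]\ge\Gamma/2$. This proves the bound on $\mathcal R$.

**Realizability.** Now let $h=\lceil4L/f\rceil$. The link $F$ is maximized at $0$, so any action with $Gv=0$ is exactly optimal. In a truncated task, every action is optimal. The sequence is therefore realizable except with probability $N(1-f)^h\le e^{-3L}$.

We always have $|\mathrm{Reg}|\le32m\delta z^2\le32d^{1/4}\Gamma$. So the non-realizable sequences contribute at most $\Gamma/4$ to $\mathbb E_V[\mathrm{Reg}]$. Hence some realizable sequence has regret at least $\Gamma/4$. ∎

## D Proofs of Propositions and Corollaries

We use the following net. On the span of $\mathcal X$, define the norm $\|y\|_*\triangleq\sup\{|\langle\theta,y\rangle|:\theta\text{ admissible}\}$. The set $\mathcal X$ lies in its unit ball. By the volume argument, for every $M\ge1$, it contains a $(1/M)$-net with at most $(3M)^d$ points.

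**Lemma 8.** *Let $T\ge Nm$ and $B=3\sqrt{\ln(2T)}$. Then*
$$N\,\mathcal R(d,n,N,m)\le2(1+B)\,\mathcal R^{\rm sw}(d+1,n,N,T).$$

**Proof.** Take a switching learner for $\mathcal X\times\{1\}$, and feed it $y_{\tau,i}/(1+B)$ clipped to $[-1,1]$. Let $\bar\zeta_{\tau,i}$ be the noise clipped to $[-B,B]$. Except with probability $2Te^{-B^2/2}$, the learner acts exactly as it would on the oblivious admissible sequence $(\theta_\tau,\bar\zeta_{\tau,i})/(1+B)$, padded with zeros to length $T$.

The last coordinate is common to all actions and cancels in the regret. Hence
$$N\mathcal R\le(1+B)\mathcal R^{\rm sw}+4T^2e^{-B^2/2}.$$
The last term is at most $1/8$, while $N\mathcal R\ge1/2$ by Lemma 6. ∎

**Proof of Proposition 1.** By Lemma 8 with $T=Nm$, it suffices to prove the first bound. We may assume that $\mathcal X$ spans $\mathbb R^d$. Take as experts all comparator sequences with values in a $(1/T)$-net. Rounding a comparator to the net loses at most $1$ in total. The logarithm of the number of experts is at most
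$$J\triangleq nd\ln(3T)+S\ln(nT).$$
Put $\eta=\sqrt{J/(4dT)}$. If $\eta d>1/2$, the trivial bound $2T$ suffices.

By the Kiefer–Wolfowitz theorem [14, Theorem 21.1], there is a distribution $\pi$ on $\mathcal X$ whose second-moment matrix $\Sigma_\pi$ satisfies $x^\top\Sigma_\pi^{-1}x\le d$ for all $x\in\mathcal X$. In round $i$, let $\rho_i$ be the action distribution induced by exponential weights with rate $\eta$ over the experts. Draw $x_i$ from $(1-\eta d)\rho_i+\eta d\pi$, whose second-moment matrix we call $\Sigma_i$. Update the weights with the unbiased estimate $\hat\theta_i=\Sigma_i^{-1}x_iy_i$.

For all $x\in\mathcal X$, we have $|\eta\langle\hat\theta_i,x\rangle|\le1$. Conditionally on the past,
$$\mathbb E\sum_x\rho_i(x)\langle\hat\theta_i,x\rangle^2\le\sum_x\rho_i(x)\,x^\top\Sigma_i^{-1}x\le2d .$$
The standard exponential-weights inequality bounds the regret of $(\rho_i)$ against the experts by $J/\eta+2\eta dT$. Mixing with $\pi$ costs at most $2\eta dT$. The total regret is at most $4\sqrt{dTJ}+1$. ∎

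**Proof of Proposition 2.** If $n>m$, the trivial bound $2m$ suffices. Otherwise, consider the at most $P\triangleq(3m)^{nd}$ pools formed from a $(1/m)$-net. Restricting the comparator to them loses at most $1$ per task.

For each task, select a pool by Exp3 [1] and run MOSS on it. MOSS has regret $O(\sqrt{nm})$ on $n\le m$ arms with bounded means and standard Gaussian noise [14, Theorem 9.1].Return to Exp3 the average observed reward of the task, clipped to $[-2,2]$. Clipping changes its expectation by at most $1/\sqrt m$. On $N$ rounds with at most $P$ arms and bounded rewards, Exp3 has expected regret $O(\sqrt{NP\ln P})$. Therefore
$$\mathcal R\le C\sqrt{nm}+Cm\sqrt{P\ln P/N},$$
and $N\ge mP^2$ gives the claim. ∎

**Proof of Corollary 1.** The upper bounds follow from Proposition 1 and the trivial bounds $2m$ and $2T$. By Lemma 6, it remains to show that $\mathcal R^*\ge\min\{m,\sqrt{dm}\}/\Xi$. For the general case, apply Theorem 1 with $t=\lceil\sqrt{L/\ln L}\rceil$.

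Suppose next that $\min\{n,d\}\ge e^{aL}$. With the constant $C$ of Theorem 1, put $t=\lfloor aL/(2\ln(CL))\rfloor$. If $t=0$, then $\sqrt d\le(CL)^{1/a}$, and Lemma 6 suffices. If $t\ge1$, then
$$(CL)^t\le\min\{n,\sqrt d\},\qquad e^{-4L/t}\ge(CL)^{-16/a},$$
and Theorem 1 gives the claim.

For the switching lower bound, apply Lemma 8 to tasks in dimension $d-1$, with $N=S$ and $m=\lfloor T/S\rfloor$. ∎

**Proof of Corollary 2.** Take $k=\lceil2/\varepsilon\rceil$ and $\alpha=\varepsilon/(8k+24)$. Then $L^{2k+6}=O_k(d^{\varepsilon/4})$. For large $d$, the bound of Theorem 2 exceeds $d^{1/4-\varepsilon}\sqrt m$, and $C_kL^{2k+1}\le d^\varepsilon$. ∎

## E Limitations

For constant $n$, the upper and lower bounds differ by a factor that is subpolynomial but larger than any power of $L$. In the range of Corollary 2, we do not determine the exponent of $d$ between $1/4$ and $1/2$, and we do not optimize $\alpha$. For realizable sequences with constant $n$, we prove only that superpolynomially many tasks are needed for dimension-free regret. The lower bounds use specially constructed action sets, so they do not exclude faster transfer on structured ones. The algorithms behind the upper bounds are not computationally efficient.
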